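# A Finite Database of Extremal Shapes for Located Value-Dependent Time-Series Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arafailova, Beldiceanu and Simonis synthesised invariants for conjunctions of time-series constraints whose results depend only on the comparisons between consecutive variables. We add constraints that depend on the values: sums of the surfaces, maxima, minima or ranges of pattern occurrences, and the largest or smallest of their maxima or minima. A conjunction is *located* if every summed maximum is taken over a pattern that rises and then falls, and dually for minima. For a located conjunction over an integer interval domain, we construct finitely many shapes of time series, each a doubly nested loop. They generate the convex hull of the value-dependent sums for every length, every domain and every value of the other results. We deduce that parameterised linear invariants of located conjunctions are decidable. For a fixed located conjunction, the sharp bound of a fixed linear combination of its sums is computable in time polynomial in the number of bits of the length and the domain. Without the located hypothesis, linear invariants are undecidable, although the homogeneous ones over non-negative series have a computable finite basis. Disjunctions of linear inequalities are undecidable even with it.

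## 1 Introduction

We describe the extremal solutions of conjunctions of time-series constraints whose results depend on the values of the variables. A time-series constraint [5] finds the occurrences of a pattern in an integer sequence, computes a feature of each occurrence, and aggregates these features. Arafailova, Beldiceanu and Simonis [1] built a database of invariants for two families, the number of occurrences and their total width. Both families are value independent, which is why a finite digraph suffices to analyse them. Quantities such as the energy produced during peaks, or the total height of the ramps, are outside that setting.

Once values matter, both the length $n$ and the domain $[\ell,u]$ are unbounded parameters, and they interact. Already for the pattern '$<$', the number of facets of the convex hull of feasible results grows with $u$, and the sharp bound contains a term of order $n\sqrt u$ (Examples 2 and 4). So no finite list of linear inequalities is complete, and formulae built from the usual integer operations cannot express all sharp bounds. We show that a complete finite database does exist if it stores *shapes of solutions*.

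We treat the aggregator sum with the six standard features, and the aggregators max and min with the features max and min. Our main hypothesis, the *located* property, restricts only the patterns whose maxima, minima or ranges are summed. The contributions are as follows.

- First, Section 4 constructs finitely many shapes for any located conjunction. Fix the length, the domain and all results other than the value-dependent sums. Then every vertex of the convex hull of these sums is attained by one of the shapes (Theorem 1).
- Second, Section 5 decides linear invariants of located conjunctions, parameterised by the length and the domain (Theorem 2). For arbitrary patterns, it computes a finite basis of the homogeneous invariants of non-negative series (Theorem 3).
- Third, Section 6 computes sharp bounds in time polynomial in $\log n$ and the bit size of the domain. Here the located conjunction and the coefficients of its value-dependent sums are fixed, and any results aggregated by max or min are prescribed (Theorem 4).
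- Fourth, Section 7 proves that linear invariants are undecidable without the located property, and that disjunctions of linear inequalities are undecidable with it (Theorems 5 and 6).

The shapes depend only on the conjunction, so they are computed once. Our constants are very large, and we report no implementation.

Earlier work on value-dependent constraints gives (1) bounds and implied constraints for single constraints [2,3,4], and (2) linear relations between the registers of one automaton, found with Farkas's lemma [12]. To our knowledge, no complete method for conjunctions was known. In verification, reachability is decidable for parametric one-counter automata [15], and affine equality invariants are decidable for register automata with linear arithmetic over the rationals [8]. These results do not cover inequalities between accumulated integer values.

Our proofs adapt four known ideas:

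- flat path schemes [18];
- gathering equal factors, used by Colcombet et al. [9] in the Heisenberg group, where there are neither states nor domain bounds;
- the midpoint argument of Goemans and Rothvoß [13] (see [17] for convex costs);
- Lokshtanov's branching for integer quadratic programming [19].

## 2 Background

This section lists the published results that we use, defines the constraints, and translates them into automata.

### 2.1 Background on Automata and Integer Programming

- **(F1)** A language defined in monadic second-order logic (MSO) is effectively regular [6]. The letter-count vectors of a regular language form an effectively semilinear set [24].
- **(F2)** It is decidable whether some integer vector satisfies a given Presburger formula and one given quadratic inequality. Indeed, after adding variables the formula is a disjunction of linear systems, and [11] applies to each.
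- **(F3)** Consider a convex function on a rational polytope of fixed dimension, with integer values at integer points, and with values and subgradients computable in polynomial time. It can be minimised over the integer points in polynomial time [14,23].
- **(F4)** In fixed dimension, the vertices of the integer hull of a rational polytope can be listed in polynomial time [10,16]. Hence a concave quadratic function can be minimised over its integer points in polynomial time.

### 2.2 Defining Value-Dependent Time-Series Constraints

An *instance* consists of an integer interval $[\ell,u]$ and a sequence $X=\langle X_1,\dots,X_n\rangle$ over it, with $n\ge1$. Its *signature* is the word $S_1\cdots S_{n-1}$ over $\{<,=,>\}$ that compares each $X_i$ with $X_{i+1}$.

A pattern $\sigma$ is a regular language $\mathcal L_\sigma$ of non-empty words together with two natural numbers $b_\sigma,a_\sigma$. We assume that its words have length at least $a_\sigma+b_\sigma$. An *occurrence* is an interval $[i,j]$ with $S_i\cdots S_j\in\mathcal L_\sigma$. If the occurrence is maximal under inclusion, then $\langle X_{i+b_\sigma},\dots,X_{j+1-a_\sigma}\rangle$ is a *$\sigma$-pattern*.

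The features one, width, surf, max, min and range of a $\sigma$-pattern are, respectively, $1$, its number of elements, their sum, their maximum, their minimum, and maximum minus minimum. The constraint $g\_f\_\sigma$ aggregates feature $f$ over all $\sigma$-patterns with aggregator $g$. We write nb for sum_one.

A *conjunction* is a finite set of constraints on the same instance, taken from the families below. Its results form three vectors.

- The *counts* $c$ consist of $n$ and the results of the nb and sum_width constraints.
- The *values* $v$ are the results of the sum_surf, sum_max, sum_min and sum_range constraints.
- The *markers* $h$ consist of $\ell$, $u$ and the results of the max_max, max_min, min_max and min_min constraints. By convention, such a result is $\ell$ when there is no $\sigma$-pattern.

We denote by $F_h$ the set of pairs $(c,v)$ yielded by the instances with markers $h$.

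**Property 1 (located conjunction).** A conjunction is *located* if the words of $\mathcal L_\sigma$, with their first $b_\sigma$ and last $a_\sigma$ letters deleted, belong to

1. $(<|=)^*(>|=)^*$ for each of its sum_max_$\sigma$ constraints,
2. $(>|=)^*(<|=)^*$ for each of its sum_min_$\sigma$ constraints,
3. both languages for each of its sum_range_$\sigma$ constraints.

The signature then determines a position of each summed extremum. For a maximum, it is the element just before the first '$>$', or the last element if there is none. The patterns of the other seven families are unrestricted.

**Example 1 (located constraints).** Let peak be $<(<|=)^*(>|=)^*>$ with $a_\sigma=b_\sigma=1$. The peaks of $\langle1,3,4,4,0,5,2\rangle$ are $\langle3,4,4\rangle$ and $\langle5\rangle$. Thus sum_surf_peak is $16$, sum_max_peak is $9$ and min_max_peak is $4$. The conjunction of these three constraints is located. △

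### 2.3 Operational View of Located Conjunctions

**Definition 1 (level automaton).** A *level automaton* has $m$ states, including distinct states $q_0$ and $q_f$, and a finite set $T$ of transitions. Each transition $t$ has an *effect* $\varepsilon(t)\in\{-1,0,1\}$ and a *guard*, which is a Boolean combination of comparisons between the current level and the markers. Some transitions are designated as *reading* transitions.

Given $h$, a *configuration* is a state paired with an integer level $x$. A transition $t$ leaving that state can be fired if its guard holds at $x$, and it changes the level to $x+\varepsilon(t)$. A *walk* is a sequence of consecutive firings. It is *accepting* if it leads from $(q_0,\ell)$ to $(q_f,\ell)$.

For a walk $\pi$, let $p_t(\pi)$ be the number of firings of $t$, and let $\mu_t(\pi)$ be the sum of the levels at which they occur. The *duration* of $\pi$ is its number of firings of reading transitions.

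**Lemma 1 (translation).** *Given a located conjunction and a regular language $\mathcal L$, one can compute a level automaton and integer matrices $M_c,M_v$ such that, for every $h$:*

1. *The pairs $(M_c\,p(\pi),M_v\,\mu(\pi))$ of the accepting walks are exactly the pairs $(c,v)$ of the instances with markers $h$ and signature in $\mathcal L$. The duration of the walk is $n$.*
2. *Every guard implies $\ell\le x\le u$, and every non-empty walk from a configuration to itself has positive duration.*

*Proof.* Let $s$ be the number of states of a deterministic automaton for $\mathcal L_\sigma$. Two maximal occurrences $[i,j]$ and $[i',j']$ with $i<i'$ satisfy $j<j'$. If both contain $k$, then $S_i\cdots S_k$ and $S_{i'}\cdots S_k$ lead to different states, since otherwise $[i,j']$ would be an occurrence. Therefore

$$\text{each variable belongs to at most } 2s \ \sigma\text{-patterns.}\tag{1}$$

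Encode an instance by a word whose $i$-th letter gives $S_i$ (an end symbol if $i=n$), the comparisons of $X_i$ with the markers, and the set of markers equal to $\ell$. Consider the numbers of $\sigma$-patterns that start at $i$, that contain $i$, or that have their located maximum or minimum at $i$. These numbers are bounded by (1) and are MSO-definable. Each count is a sum over positions of such numbers. Each value is $\sum_i k_iX_i$, where $k_i$ is such a number or a difference of two.

Correctness of the markers is also MSO-definable. For instance, suppose a $\sigma$-pattern exists. Then min_max_$\sigma$ equals $h_k$ iff every $\sigma$-pattern has an element $\ge h_k$ and some $\sigma$-pattern has all its elements $\le h_k$. By (F1), a finite automaton can guess all the numbers letter by letter, and verify them together with the markers and membership in $\mathcal L$.

Make its transitions reading transitions of effect $0$, guarded by the comparisons in their letters. After a transition with '$<$', insert fresh states that perform one or more non-reading steps of effect $+1$. Do the same with $-1$ for '$>$'. Add an initial step that records which markers equal $\ell$, an initial $+1$ loop and a final $-1$ loop. Add $\ell\le x\le u$ to every guard.

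The levels of the reading transitions are then $X_1,\dots,X_n$, which gives (1) of the statement. Non-reading portions of a walk are monotone and cannot repeat a configuration, which gives (2). □

## 3 Types of Invariants

**Parameterised linear invariants.** These have the form

$$S\in\mathcal L\ \wedge\ \psi(h)\ \Longrightarrow\ e\cdot v+f(h)\cdot c+g(h)\ge0.\tag{2}$$

Here $\mathcal L$ is regular, $\psi$ is a Presburger formula, $e$ is a constant vector, $f$ is an affine map, and $g$ has degree at most two. All coefficients are rational. Terms such as $n\cdot u$ are allowed. So are the regular conditions used in [1], such as $n\ge5$, $n$ even, or nb_$\sigma>0$. An invariant is *valid* if every instance satisfies it.

**Homogeneous invariants.** These are the invariants (2) whose only condition is $\ell\ge0$, and in which $f$ and $g$ are linear without constant terms.

**Sharp bounds.** A sharp bound is the minimum of $e\cdot v+f\cdot c$ over the instances with given $n$ and $h$. Upper bounds are obtained by changing signs.

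**Disjunctive invariants.** These are disjunctions of linear inequalities in the results. They can exclude points inside the convex hull.

**Example 2 (running example).** Let increasing be the pattern '$<$' with $a_\sigma=b_\sigma=0$, and let $\ell=0$. Denote by $I$ and $R$ the results of nb_increasing and sum_max_increasing. The series has $n-I$ maximal strictly increasing runs. A run with $k$ increases contributes at most $ku-\binom k2$ to $R$, with equality for $\langle u-k,\dots,u\rangle$. Since $\binom k2\ge tk-\binom{t+1}2$, we get for every integer $t\ge0$

$$R\le(u-t)\,I+\binom{t+1}2(n-I).$$

Equality is attained when all runs have $t$ increases, and also when all have $t+1$. So if $(u+1)!$ divides $n$, the cases $t=0,\dots,u-1$ give $u$ distinct edges of the convex hull of the feasible pairs $(I,R)$. △

## 4 Synthesising a Finite Database of Shapes

Fix a level automaton given by Lemma 1. For $\alpha,\beta\in\mathbb R^T$, the *cost* of a walk is $\alpha\cdot\mu+\beta\cdot p$. Section 4.1 cuts a walk wherever it comes close to a marker. Section 4.2 shows that an optimal walk needs only boundedly many different pieces. Section 4.3 assembles these pieces into shapes.

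### 4.1 Cutting a Walk into Segments

In a directed multigraph, we view paths as words of arcs, and allow them to repeat nodes. A *cycle* is a non-empty closed path that repeats no node except its first. Rotations count as different cycles.

**Lemma 2 (flat paths).** *Consider a multigraph with $m$ nodes and $K$ cycles. Let $w$ be a path such that $CS=SC$ whenever $CSC$ is a factor of $w$ and $C$ is a cycle. Then*

$$w=w_0C_1^{z_1}w_1\cdots C_d^{z_d}w_d,\qquad d\le K,\quad |w_j|<m,\quad z_j\ge1,\tag{3}$$

*where the $C_j$ are cycles.*

*Proof.* If $w$ repeats no node, then $|w|<m$. Otherwise let $C_1$ be the cycle closed by the first repetition, and write $w=w_0C_1^{z_1}w'$ with $z_1$ maximal. Suppose that $w'$ has a prefix $SC_1$. Then $S$ commutes with $C_1$. The arcs of $C_1$ are distinct, so $S$ is a power of $C_1$, which contradicts the maximality of $z_1$. Hence $C_1$ is not a factor of $w'$, and we continue with $w'$. □

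We will use Lemma 2 with the following observation:

$$\text{if }CS\ne SC,\text{ then }CCS\text{ or }SCC\text{ is lexicographically smaller than }CSC.\tag{4}$$

From now on, $K\ge1$ is the number of cycles in the state graph. Put $G=m!$, choose an integer $H\ge G$, and put $D=KmH+1$. Note that $G$ is even and is divisible by every non-zero effect of a cycle.

**Definition 2 (anchor, segment, zone).** An *anchor* is a configuration whose level is at distance at most $D$ from a marker. We name it by its state, the first such marker, and its offset from that marker. Cutting an accepting walk at all its visits to anchors gives its *segments*. A *zone* is a maximal interval of integers containing no marker.

There are at most $A=m(2D+1)\dim h$ anchors. A segment with at least two transitions stays at distance at least $D$ from all markers. It therefore lies in one zone, and every guard is constant on that zone.

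Such a segment may be replaced by any non-empty path that has the same end states and total effect, uses only transitions of the segment, and stays in the zone. We call this replacement *safe*. A path stays in the zone if each of its levels is at distance less than $D$ from a level of the segment.

**Definition 3 (type of a parsed segment).** A segment is *parsed* if it is given in the form (3). An exponent is *large* if it exceeds $H$, and *small* otherwise. The *type* of a parsed segment consists of

- the names of its two end anchors,
- the words $w_j$ and $C_j$,
- the positions and values of its small exponents,
- the residues modulo $G$ of its large exponents.

A type is *sloped* if every cycle with a large exponent has non-zero effect.

The set of types is finite and does not depend on $h$, $\alpha$ or $\beta$.

The highest and lowest levels of (3) occur in some $w_j$, or in the first or last copy of some $C_j$. The levels at these *key positions* are affine in the exponents. If each exponent changes by at most $H$, they move by at most $KmH<D$. Hence

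$$\text{changing each large exponent by at most }H\text{ is safe if the total effect is kept.}\tag{5}$$

For a path $w$, let $\alpha(w)$ and $\varepsilon(w)$ denote the sums of $\alpha_t$ and $\varepsilon(t)$ along $w$. Let $\gamma(w)$ be its cost when started at level $0$, ignoring guards. Started at level $x$, the path $w$ costs $\alpha(w)x+\gamma(w)$. The power $C^z$ then costs

$$z\,(\alpha(C)x+\gamma(C))+\alpha(C)\,\varepsilon(C)\,z(z-1)/2.\tag{6}$$

Consider a sloped type with $k$ large exponents. Its *junction levels* $x_1,\dots,x_{k-1}$ are the levels reached after each of its first $k-1$ large powers. Together with the two anchors, they determine the exponents affinely.

**Lemma 3 (separable cost).** *For fixed $h$, the cost of a segment of a sloped type is a constant plus $\sum_i g_i(x_i)$, where each $g_i$ has degree at most two. The coefficient $\kappa_i$ of $x_i^2$ satisfies $|\kappa_i|\le m\|\alpha\|_\infty$.*

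*Proof.* If $\varepsilon(C)\ne0$, then (6) equals $\Gamma_C(x')-\Gamma_C(x)$, where $x'=x+z\varepsilon(C)$ and

$$\Gamma_C(y)=\frac{\alpha(C)\,y\,(y-\varepsilon(C))+2\gamma(C)\,y}{2\varepsilon(C)}.$$

The path between the $i$-th large power and the next is fixed by the type. Its cost is affine in $x_i$, and it ends at $x_i$ plus a constant. If $C$ and $C'$ are the cycles of these two powers, then

$$\kappa_i=\frac{\alpha(C)}{2\varepsilon(C)}-\frac{\alpha(C')}{2\varepsilon(C')}.\qquad\square$$

*Lifting* junction $i$ by $\pm G$ means changing $x_i$ by this amount and keeping the other junction levels. It changes two large exponents by integers of absolute value at most $G$, so it is safe by (5). It changes $p$ by plus or minus a vector that depends only on the type and on $i$.

### 4.2 Normalising an Optimal Walk

**Lemma 4 (normal form).** *For every $H\ge G$, all $h,\alpha,\beta$ and every accepting walk $\pi$, there is an accepting walk with the same vector $p$ and no greater cost, whose segments can be parsed so that:*

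1. *every type that occurs at least twice is sloped and has all $\kappa_i\ge0$;*
2. *segments of the same type are identical.*

*Proof.* There are finitely many accepting walks with vector $p(\pi)$. Keep those of minimum cost, and among them call *extremal* those with the most visits to anchors.

Suppose that we safely replace some segments of an extremal walk, keeping $p$ and not increasing the cost. All the old visits to anchors remain. So the new walk is extremal, it has no further such visit, and the new pieces are again segments.

**[Parsing]** Take the lexicographically least extremal walk. Suppose that one of its segments has a factor $CSC$ starting at level $x$, where $C$ is a cycle. Replacing this factor by $CCS$ or by $SCC$ is safe, since every new level is within $m<D$ of an old one.

Put $e=\varepsilon(C)$ and $s=\varepsilon(S)$. Up to a common constant, the three costs are

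$$\begin{aligned}CSC&:\ \alpha(C)(2x+e+s)+\alpha(S)(x+e),\\ CCS&:\ \alpha(C)(2x+e)+\alpha(S)(x+2e),\\ SCC&:\ \alpha(C)(2x+e+2s)+\alpha(S)\,x.\end{aligned}$$

The first is the mean of the other two, so both replacements give extremal walks. By (4), $CS=SC$. Lemma 2 now parses every segment.

Among all extremal walks with parsed segments, choose one with the fewest large exponents and, subject to this, the least sum of squared exponents. Consider two of its segments with the same type. If the type has no large exponent, both claims are immediate. Assume that it has one.

**[The type is sloped]** Suppose that a cycle $C$ of effect $0$ has a large exponent. Moving one copy of $C$ from the first segment to the second changes no other level, and is safe. The reverse move changes the cost by the opposite amount. By optimality, both changes are zero. Repeat the first move until the exponent in the first segment is $H$. This reduces the number of large exponents, a contradiction.

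**[The cost is convex]** Lift junction $i$ by $G$ in one segment and by $-G$ in the other. This keeps $p$, and so does the opposite move. By Lemma 3, the two changes of cost add up to $4\kappa_iG^2$. Neither change is negative, so $\kappa_i\ge0$.

**[The segments are identical]** Let $z$ and $z'$ be their exponent vectors. Since $G$ is even, $(z+z')/2$ is an integer vector. Give this vector to both segments.

The two segments start at the same anchor and so lie in the same zone. The new levels at the key positions are means of old ones, so the replacement is safe. It keeps $p$ and the number of large exponents, and by convexity it does not increase the cost. It lowers the sum of squared exponents unless $z=z'$. □

### 4.3 Constructing the Database

**Definition 4 (shape).** A *shape* is an expression

$$U_0\,Z_1^{N_1}\,U_1\cdots Z_r^{N_r}\,U_r,$$

where each $U_i$ and $Z_i$ is a concatenation of transitions and of powers of cycles. All exponents, inner and outer, are variables over the positive integers. An assignment to them is *valid for $h$* if it gives an accepting walk in which each $Z_i$ has effect $0$.

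**Theorem 1 (finite database of shapes).** *For every located conjunction one can compute finitely many shapes with the following properties.*

1. *Validity is a Presburger condition on the exponents and $h$. For valid assignments, the counts and values are polynomials of degree at most three in the exponents and $h$, and they form a pair in $F_h$.*
2. *For all $h$ and $c$, every vertex of the convex hull of $\{v:(c,v)\in F_h\}$ is obtained, together with $c$, from a valid assignment of one of the shapes.*

*Proof.* **[Proof of 1]** This holds for any shape. The $Z_i$ have effect $0$, so the levels do not depend on the outer exponents. The level at a given transition in the $k$-th copy of an inner cycle is affine in $k$, $\ell$ and the inner exponents. Hence validity is a Presburger condition.

By (6), the vectors $p$ and $\mu$ of each $U_i$ and $Z_i$ have degree at most two in $\ell$ and the inner exponents. Multiplication by $N_i$ raises the degree by one. The resulting pair is in $F_h$ by Lemma 1.

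**[Proof of 2]** The set $\{v:(c,v)\in F_h\}$ is finite, and a vertex $v$ is the unique minimiser on it of some linear form $e$. Take an accepting walk that yields $(c,v)$. Apply Lemma 4 with $H=G$, $\alpha=eM_v$ and $\beta=0$. The new walk has the same counts and no greater cost, so it also yields $v$.

Form the multigraph whose nodes are the anchors and whose arcs are the types occurring in this walk. Each arc stands for one segment, and the numbers of nodes and arcs are bounded by computable constants. The walk is a path in this multigraph. Any path with the same ends and the same arc multiplicities is an accepting walk with the same $p$ and $\mu$.

By (4), the lexicographically least such path satisfies the hypothesis of Lemma 2. It therefore has the form of Definition 4, with boundedly many $U_i$ and $Z_i$, each made of boundedly many parsed segments. Each $Z_i$ is closed and so has effect $0$. It suffices to list all shapes up to this size. □

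**Example 3 (shapes for the running example).** Fix $n$, $u$ and a feasible $I$ in Example 2. Then $R$ is largest when the runs end at $u$, rise by unit steps, and are as equal in length as possible. The optimal series is

$$\langle u-t,\dots,u\rangle^{N_1}\,\langle u-t-1,\dots,u\rangle^{N_2},$$

where the second block may be absent. The inner loops draw a run and the outer loops repeat it. The result $R$ is cubic in $t,u,N_1,N_2$. △

## 5 Deciding and Synthesising Linear Invariants

Section 5.1 treats all invariants (2) of located conjunctions. Section 5.2 treats the homogeneous invariants of arbitrary conjunctions.

### 5.1 Deciding Parameterised Linear Invariants

Substituting the shapes into (2) gives cubic inequalities. We lower the degree by a negative-cycle test on the anchors, analogous to the test on the invariant digraph in [1].

**Theorem 2 (decidability).** *Given a located conjunction and an invariant of the form (2), it is decidable whether the invariant is valid.*

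*Proof.* Apply Lemma 1 with $\mathcal L$, and put $\alpha=eM_v$, $\beta=f(h)M_c$ and $H=G$. We claim that the invariant fails iff, for some $h$ satisfying $\psi$, one of the following exists:

- (i) an accepting walk made of at most $A$ paths of the form (3), whose cost is less than $-g(h)$;
- (ii) an accepting walk $UZU'$, where each of $U,Z,U'$ is made of at most $A$ such paths, and $Z$ returns to its first configuration with negative cost.

A walk (i) violates the invariant. Given (ii), the walk $UZ^NU'$ violates it for large $N$.

Conversely, suppose that the invariant fails for $h$. By Lemma 4, some violating walk has parsed segments. Take such a walk with the fewest segments. If it repeats no anchor, we have (i).

Otherwise, let $Z$ be the closed walk ending at the first repetition of an anchor. Deleting $Z$ leaves an accepting walk with fewer segments, which is not violating. So $Z$ has negative cost. Deleting closed walks between repeated anchors in the parts before and after $Z$ gives (ii).

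Both (i) and (ii) range over finitely many expressions with variable exponents. As in Theorem 1, being a walk of the required kind is a Presburger condition on the exponents and $h$. The vector $\mu$ is quadratic in these variables, while $p$ and $\beta$ are affine. Thus the condition on the cost is one quadratic inequality, and (F2) decides each case. □

### 5.2 A Finite Basis of Homogeneous Invariants

The next proof cuts a series into level sets, as in the Lovász extension [20]. It does not need the located property.

**Theorem 3 (finite basis).** *For every conjunction one can compute finitely many valid homogeneous invariants whose non-negative combinations are exactly the valid homogeneous invariants.*

*Proof.* Let $\Phi$ be the vector consisting of $v$, $h$ and all products $h_kc_j$. A homogeneous invariant says that a linear form is non-negative on $\Phi$.

For a signature $S$ and a tuple $B=(B_\ell,B_1,\dots,B_n,B_u)$, define $\Phi_S(B)$ by taking the positions of the patterns from $S$ and the values and domain bounds from $B$. Call a $0/1$ tuple $B$ *compatible* with $S$ if $B_\ell\le B_i\le B_u$ for all $i$, and $B$ satisfies the comparisons of $S$ with $<,>$ weakened to $\le,\ge$.

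Let $Y=(\ell,X_1,\dots,X_n,u)$ be a non-negative instance with signature $S$. For an integer $t\ge0$, let $B^t$ indicate the entries of $Y$ that exceed $t$. This tuple is compatible with $S$. Thresholding commutes with max and min, so

$$\Phi_S(Y)=\sum_{t\ge0}\Phi_S(B^t).$$

Conversely, if $B$ is compatible with $S$, then $Y+tB$ is an instance with signature $S$, and $\Phi_S(Y+tB)/t$ tends to $\Phi_S(B)$. Every word is the signature of some such $Y$. Hence an invariant is valid iff it holds on $\Phi_S(B)$ for all compatible pairs $(S,B)$.

Fix one of the finitely many $0/1$ values of the markers. The compatible pairs with these markers form an MSO-definable language. By (1), $\Phi_S(B)$ is a constant plus a sum of bounded MSO-definable contributions of the positions. By (F1), these vectors form an effectively semilinear set.

A linear form is non-negative on a semilinear set iff it is non-negative on its finitely many bases and periods. The valid invariants thus form a computable rational polyhedral cone, and we output its generators. □

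## 6 Computing Sharp Bounds

Fix a located conjunction and an integer vector $e$, and put $\alpha=eM_v$. The input consists of $n$, $h$ and an integer vector $f$, written in binary, and we put $\beta=fM_c$. An accepting walk is *optimal* if it has minimum cost among those of duration $n$.

The cost is in general not convex. We proceed in three steps:

1. Show that a non-convex segment forces all frequent types to have a fixed duration.
2. Show how to reduce the remaining segments to one variable.
3. Solve the resulting programmes with (F3) or (F4).

### 6.1 Step One: Separating Convex and Non-Convex Types

Let $C_1,\dots,C_k$ be the cycles with large exponents in a type. By (6), the quadratic part of the cost in these exponents is

$$Q(\delta)=\sum_j\alpha(C_j)\,\delta_j\Big(\sum_{i<j}\varepsilon(C_i)\delta_i+\tfrac12\varepsilon(C_j)\delta_j\Big).$$

The type is *convex* if $Q(\delta)\ge0$ whenever $\sum_j\varepsilon(C_j)\delta_j=0$. By Lemmas 3 and 4, every repeated type of a walk in normal form is convex.

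Convexity depends only on the sequence of cycles, and not on $H$. For each non-convex sequence of at most $K$ cycles, fix an integer vector $\delta$ of total effect $0$ with $Q(\delta)<0$. Since $2Q(\delta)$ is an integer, $Q(\delta)\le-1/2$. Let $\mathrm{dur}(\delta)$ be the change of duration when $\delta$ is added to the exponents.

Let the integer $\Delta\ge1$ bound all the numbers $\|\delta\|_\infty$ and $|\mathrm{dur}(\delta)|$. Put

$$\kappa=m\|\alpha\|_\infty,\qquad \omega=2\Delta\kappa G^2+1,\qquad N_0=\omega\Delta+1,\qquad H=2mG\omega\Delta.$$

We use this $H$ in the rest of the section.

Lifting junction $i$ of a sloped type by $G$ changes the duration by an integer $\theta_i$, with $|\theta_i|\le2mG$. The type is *rigid* if all $\theta_i$ are zero. Its duration is then determined by $h$.

**Lemma 5 (convex or rigid).** *If an optimal walk in normal form has a segment of non-convex type, then every type that occurs at least $N_0$ times in it is rigid.*

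*Proof.* Suppose that such a frequent type has $\theta_i\ne0$. Add $\omega\theta_i\delta$ to the large exponents of the non-convex segment. This is safe by (5), and changes the duration by $\omega\theta_i\,\mathrm{dur}(\delta)$.

Restore the duration by lifting junction $i$ by $-\mathrm{sgn}(\mathrm{dur}(\delta))\,G$ in $\omega\,|\mathrm{dur}(\delta)|<N_0$ different segments of the frequent type. The opposite modification also gives an accepting walk of duration $n$. The two changes of cost add up to

$$2\omega^2\theta_i^2Q(\delta)+2\omega\,|\mathrm{dur}(\delta)|\,\kappa_iG^2\ \le\ -\omega^2+2\omega\Delta\kappa G^2\ <\ 0.$$

One of them is negative, which contradicts optimality. □

### 6.2 Step Two: Parameterising the Optimum of a Quadratic Programme

The following lemma is a variant of [19, Lemma 7] in which the linear part of the objective may vary.

**Lemma 6 (affine optima).** *Fix an integer matrix $J$ and a symmetric integer matrix $Q$. There is a finite list of rational affine maps with the following property. For all integer vectors $r,\xi$ such that $\{z\in\mathbb Z^d:Jz\le r\}$ is finite and non-empty, one of the maps sends $(r,\xi)$ to a minimiser of $z^\top Qz+\xi\cdot z$ on this set.*

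*Proof.* We build a system of independent equations $Ez=\eta$ that is satisfied by some minimiser, starting from the empty system. While $E$ has rank less than $d$, take a non-zero integer vector $\delta\in\ker E$ that depends only on $E$. Among the minimisers satisfying the system, let $z$ maximise $\delta\cdot z$.

Suppose that $z+\delta$ or $z-\delta$ is infeasible. Then some row $J_i$ satisfies $J_iz=r_i-k$ with $0\le k<|J_i\delta|$. Add this equation.

Otherwise, optimality gives $|\delta\cdot(2Qz+\xi)|\le\delta^\top Q\delta$. The right-hand side is positive, since otherwise $z+\delta$ would be a minimiser too. Add the equation $2\delta^\top Qz=k-\delta\cdot\xi$ that $z$ satisfies, where $|k|\le\delta^\top Q\delta$.

In both cases the new row is not orthogonal to $\delta$, so the rank increases. The row and the integer $k$ come from a finite set that does not depend on $(r,\xi)$. After $d$ steps, $z=E^{-1}\eta$ with $\eta$ affine in $(r,\xi)$. □

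### 6.3 Step Three: Solving the Programmes

**Theorem 4 (sharp bounds).** *Fix a located conjunction and an integer vector $e$. Given $n$, $h$ and an integer vector $f$ in binary, one can compute in polynomial time the minimum of $e\cdot v+f\cdot c$ over the instances of length $n$ with markers $h$, or report that there is no such instance.*

*Proof.* By Lemma 1, an accepting walk of duration $n$ has at most $n^*=(n+1)\,m\,(u-\ell+1)$ transitions. We bound all exponents and multiplicities by $n^*$.

Call a vector of large exponents *admissible* for a type if the following conditions hold:

- its entries lie in $[H+1,n^*]$;
- the path leads from the first anchor to the second;
- the path stays in one zone, in which all its transitions are enabled.

We do not impose the residues. By considering the key positions, we see that the admissible vectors are the integer points of a polytope whose matrix depends only on the type. A type without large exponents is checked directly.

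We enumerate the set of types used, which must form a connected multigraph on the anchors that they touch. Their multiplicities $N_\tau\ge1$ must satisfy the flow equations of a path from $(q_0,\ell)$ to $(q_f,\ell)$. By Euler's theorem, any choice of admissible vectors for the copies then assembles into an accepting walk.

We now describe constantly many programmes of constant dimension. Every solution gives an accepting walk of duration $n$ whose cost is the objective value. By Lemmas 4 and 5, some optimal walk falls under one of the two cases below. So the least of the optima is the sharp bound.

**[Case 1: all types are convex]** We enumerate which types are repeated. A type used once has its large exponents as variables, and its cost is convex on its polytope.

A repeated type is sloped, with all $\kappa_i\ge0$. The type and $h$ determine the residue $\rho_i$ of each junction level modulo $G$, so we write $x_i=\rho_i+Gy_i$. Whether the exponents are integers does not depend on the integer vector $y$, and is checked once. Admissibility then consists of integer bounds on the $y_i$ and on the differences $y_{i+1}-y_i$.

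For $N$ copies of the type, introduce variables $Y_i$ for the sums of the $y_i$ over the copies. Impose the same bounds, multiplied by $N$. These constraints are linear and necessary. They are also sufficient, because the $N$ vectors

$$y_i^{(k)}=\lfloor(Y_i+k)/N\rfloor,\qquad k=0,\dots,N-1,$$

satisfy the original bounds and add up to $Y$.

For integers $y$ and $t$ we have $y^2\ge(2t+1)y-t(t+1)$, with equality iff $y\in\{t,t+1\}$. Hence these vectors minimise all the sums $\sum_k(y_i^{(k)})^2$ simultaneously, and the minimum is

$$\mathrm{sq}(Y_i,N)=\max_{t\in\mathbb Z}\big((2t+1)Y_i-t(t+1)N\big).$$

This function is jointly convex in $(Y_i,N)$, and the maximum is attained at $t=\lfloor Y_i/N\rfloor$.

The least total cost of the copies is $\sum_i\kappa_iG^2\,\mathrm{sq}(Y_i,N)$ plus a linear function of $(Y,N)$. Their total duration is linear in $(Y,N)$. So (F3) applies.

**[Case 2: every type used at least $N_0$ times is convex and rigid]** All admissible vectors of such a frequent type have the same duration, and we find the cheapest one with (F3). The frequent types then contribute linearly in their multiplicities to both the cost and the duration.

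Enumerate the multiplicities of the other types, and give each copy its own exponents. Collect these exponents in a vector $z$, and let $W$ be the total duration of these copies.

For fixed $W$, the best $z$ minimises a function with a fixed quadratic part, under constraints with a fixed matrix and a right-hand side affine in $W$. After doubling the cost, Lemma 6 applies. Enumerate its affine map and the residue of $W$ modulo the denominators of that map, and discard the choices for which $z$ is not integral. Now $W$ and $z$ are affine in a single integer variable $t$.

All constraints are linear in $t$ and the remaining multiplicities. The objective is a multiple of $t^2$ plus an affine function, so it is convex or concave. We apply (F3) or (F4). □

**Example 4 (no formula in the usual operations).** Let $\mathrm{up}(n,u)$ be the maximum of $R$ in Example 2. A run with $k$ elements contributes at least $u+\binom{k-1}2$ to $nu-R$. This is $(u+1)/k+(k-3)/2$ per element, which is least for $k$ near $\sqrt{2u}$. Therefore

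$$\mathrm{up}(u^2,u)=u^3-\sqrt2\,u^{5/2}+O(u^2).$$

Consider any formula built from $n$, $u$ and integers with $+$, $-$, $\times$, integer division, mod and comparisons. For $n=u^2$ it is eventually a quasi-polynomial in $u$ (see [7] for division). So no such formula equals $\mathrm{up}(n,u)$. △

**Remark 1 (arbitrary patterns with suitable signs).** Theorems 2 and 4 also hold for non-located conjunctions under a sign condition. The offending sum_max and sum_range results must have non-positive coefficients in $e$, and the offending sum_min results non-negative ones.

To see this, let the automaton of Lemma 1 guess the position of each extremum inside its $\sigma$-pattern. By (1), the guess is a bounded annotation of the positions, and MSO can check that each pattern has exactly one guessed position per extremum. The cost of a walk is then at least the true cost, with equality for correct guesses.

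## 7 Limits of Automatic Proof

Section 7.1 shows that Theorem 2 fails if the located property is dropped. Section 7.2 shows that it fails for disjunctions.

### 7.1 Linear Invariants of Non-Located Conjunctions

**Theorem 5 (undecidability without the located property).** *It is undecidable whether an inequality $e\cdot v+f\cdot c\ge0$ with constant integer coefficients holds for all non-negative time series. This is so for conjunctions of* nb, sum_max *and* sum_min *constraints, and also for conjunctions of* nb, sum_surf *and* sum_range *constraints.*

*Proof.* **[Penalties]** A *stretch* is a maximal run of equal elements. Let $y_1,y_2,\dots$ be the values of the stretches. At a stretch $k$ other than the first and the last, we define four tests:

- *zero*, with penalty $y_k$;
- *unit*, with penalty $|y_{k+1}-y_k|-1$;
- *copy$_d$* for $d\in\{2,3\}$, with penalty $|y_{k+d}-y_k|$.

The test copy$_d$ applies only if stretch $k+d$ exists, stretches $k,\dots,k+d-1$ have length at most $16$, and $y_k,\dots,y_{k+d}$ changes direction exactly once.

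Identify the lengths $1,\dots,16$ with the subsets of these four tests. Let $\mathrm{Pen}(X)$ be the total penalty of the applicable tests that are selected by the lengths of the stretches. On a non-negative series, every penalty is a non-negative integer.

Each selected applicable test corresponds to an occurrence of one of finitely many words. The word runs from the last element of stretch $k-1$ to the first element of stretch $k+d$, with $d=1$ for zero and unit. All occurrences of a one-word pattern are maximal, and the constants $b_\sigma,a_\sigma$ can select any window inside them, including a single element.

On the window from stretch $k$ to stretch $k+d$, the copy penalty is

- $2\max-\,y_k-y_{k+d}$ if the series falls and then rises;
- $y_k+y_{k+d}-2\min$ if it rises and then falls.

So Pen is a linear combination of nb, sum_max and sum_min results. The other extremum of the window is at a known position, so nb, sum_surf and sum_range also suffice.

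**[Encoding a machine]** Consider a two-counter machine with increments, decrements that block at zero, and zero tests. It is undecidable whether it reaches its final state from zero counters [22]. Represent the counters by $V=c_1$ and $P=c_1+c_2+1$. They are non-negative iff $0\le V<P$.

A *round* consists of a low phase, a rise, a high phase and a fall. The low phase holds $V$ and the high phase holds $P$. Each phase has one or two stretches. In a phase with two stretches, the first carries the unit test, so the signature prescribes a change of $+1$ or $-1$.

Except in the last round, the last stretch of each phase carries copy$_d$, where $d-1$ is the number of stretches in the next phase. This test is applicable, and it passes the value on to the next phase of the same kind. A round with two one-stretch phases is *idle*. Instructions are encoded as follows:

- $c_2\gets c_2\pm1$ is a round that changes $P$ by $\pm1$;
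- $c_1\gets c_1+1$ is a round that increments $P$, followed by one that increments $V$;
- $c_1\gets c_1-1$ is a round that decrements $V$, followed by one that decrements $P$;
- the tests $c_1=0$ and $c_2=0$ are idle rounds whose low stretch also carries zero or unit, respectively.

Define a pattern $\sigma$ with $a_\sigma=b_\sigma=0$. Its words consist of '$>$', the rounds that test both counters for zero, the rounds of a control path from the initial to the final state, and one last idle round. This language is regular.

If all tests inside an occurrence have penalty zero, then the occurrence describes a run to the final state. Indeed, $V\ge0$ holds because the series is non-negative, and the fall that ends each round enforces $V<P$.

**[The invariant]** With $s$ as in (1), consider

$$\text{nb\_}\sigma\ \le\ 2s\cdot\mathrm{Pen}.$$

If the final state is reachable, the series encoding the run has $\mathrm{Pen}=0$ and one $\sigma$-pattern, so the inequality fails. Otherwise, every $\sigma$-pattern contains a stretch with positive penalty. By (1), that stretch lies in at most $2s$ $\sigma$-patterns, so the inequality holds. □

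### 7.2 Disjunctive Invariants of Located Conjunctions

**Theorem 6 (undecidability of disjunctions).** *For located conjunctions of* nb, sum_width, sum_surf *and* sum_max *constraints, it is undecidable whether a disjunction of linear inequalities holds for all non-negative time series.*

*Proof.* For $j=1,\dots,k$, let $\sigma_j$ be the pattern $<\,>^{j+1}\,<\,=^*\,>$ with $b_{\sigma_j}=j+3$ and $a_{\sigma_j}=1$. Its $\sigma_j$-patterns are constant sequences, so the conjunction is located.

Suppose that nb_$\sigma_j=1$. Then the width $w_j$ and the maximum $x_j$ of the pattern are positive integers, and its surface is $w_jx_j$. Conversely, all positive values of the $w_j$ and $x_j$ can be realised together. Concatenate the blocks

$$\langle0,\ j+1,\ j,\dots,1,\ 0,\ \underbrace{x_j,\dots,x_j}_{w_j}\rangle,\qquad j=1,\dots,k,$$

and append $0$. Only the $j$-th block has a maximal run of exactly $j+1$ falls.

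Linear equations between the results can therefore express any system of sums and products over the positive integers. Solvability of such systems is undecidable [21]. The negation of a system of linear equations is a disjunction of linear inequalities. □

## 8 Conclusion

For located conjunctions, we showed that finitely many shapes generate the convex hull of the value-dependent sums, whatever the length, the domain and the other results. The same normal form decides parameterised linear invariants. For a fixed located conjunction and fixed coefficients of the values, it also gives sharp bounds in time polynomial in the bit size of the parameters. Linear invariants become undecidable when non-located maxima and minima are both summed, and disjunctive invariants are undecidable already in the located case.

Two questions remain open. The first is whether linear invariants are decidable when only the sum_max constraints are non-located and their coefficients have arbitrary signs. The second is whether Theorem 4 still holds when all the counts, and not only the length, are prescribed.
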